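# Generic nonadditivity of coherent information, and a sharp law for nonadditivity of quantum capacity at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two quantum channels used together can carry more quantum information than the sum of their capacities. Examples suggest that this is common, but they do not show which channels are affected or by how much. We address both questions for finite-dimensional channel families of fixed Kraus rank whose errors all occur at a small rate of order $p$. The answer depends on one number $\kappa$, which quantifies how hard it is to estimate the error operators with a single measurement. If $\kappa<1$ and $p$ is small, quantum capacity is exactly additive with every partner channel. If $\kappa>1$, the largest violation over all partners is $\Theta(p^{\kappa/(\kappa-1)})$. For generic noise on a $d$-level system this is $\Theta(p^{1+1/d})$. At arbitrary noise, we prove that every channel with full Kraus rank and positive capacity violates strong additivity of coherent information. Such a channel also violates additivity of quantum capacity, provided its capacity is attained at a finite block length. Finally, we give an exact variational formula for the largest coherent information that a channel can add to a partner.

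---

*Introduction.* The capacity of a classical channel does not depend on which other channels are available. For quantum channels this is false, and so the capacity need not describe what a channel is worth in a larger communication system.

Let $\mathcal N$ be a channel with input $A$, output $B$ and environment $E$. All systems in this paper are finite-dimensional. The coherent information of an input $\rho$ is $\Delta(\mathcal N,\rho)=S(B)-S(E)$, and its maximum over $\rho$ is $Q^{(1)}(\mathcal N)$. The quantum capacity is [2]

$$Q(\mathcal N)=\lim_{n\to\infty}\tfrac1n\,Q^{(1)}(\mathcal N^{\otimes n}).\tag{1}$$

The coherent information of $\mathcal N$ is *weakly additive* if $Q(\mathcal N)=Q^{(1)}(\mathcal N)$. This can fail [3]. For low-noise channels it was first shown to hold approximately [4], and recently to hold exactly [5–7].

The coherent information of $\mathcal N$ is *strongly additive* if $Q^{(1)}(\mathcal N\otimes\mathcal M)=Q^{(1)}(\mathcal N)+Q^{(1)}(\mathcal M)$ for every partner $\mathcal M$. The standard examples are entanglement-breaking channels and their complements, the Hadamard channels [8, 9]. In general even $Q$ is not additive [10, 11]. The most that $\mathcal N$ can contribute is its *potential* capacity [9, 12],

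$$Q_{\rm pot}(\mathcal N)=\sup_{\mathcal M}\,[\,Q(\mathcal N\otimes\mathcal M)-Q(\mathcal M)\,].\tag{2}$$

Define $Q^{(1)}_{\rm pot}$ in the same way from $Q^{(1)}$. The largest additivity violations involving $\mathcal N$ are then

$$G=Q_{\rm pot}-Q,\qquad G^{(1)}=Q^{(1)}_{\rm pot}-Q^{(1)},\qquad 0\le G\le G^{(1)}.\tag{3}$$

Leditzky, Leung, Siddhu, Smith and Smolin [1] found violations among many simple channels, including random ones, and proposed that the phenomenon is generic. The closest later result is due to Bhalerao *et al.* [5]. They proved $G>0$ for low-noise qubit depolarizing channels and certain other Pauli channels, with an amplitude damping partner. A bosonic analogue appears in [13]. In the other direction, Winter and Yang [9] bounded $Q^{(1)}_{\rm pot}$ by the entanglement of formation of the channel. For depolarizing noise of small strength $p$, that bound leaves a gap of order $p\log(1/p)$.

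*Main results.* Our first result determines, at low noise, whether $G$ vanishes and how large it is, apart from one borderline case. The upper bounds hold for partners of every dimension and noise level. The lower bounds concern the regularized capacities of both channels.

Second, we prove the genericity proposed in [1] for coherent information, among channels of positive capacity and at every noise level. For quantum capacity we prove it under the further assumption that a finite block length attains the limit (1).

Third, we give a formula for $Q^{(1)}_{\rm pot}$ that characterizes strong additivity. The partner channels built in its proof are the ones used for the first two results. All proofs are in the Supplementary information.

*A sharp law at low noise.* Consider channels $\mathcal N_p$ with input dimension $d\ge2$, a fixed output space, and Kraus operators

$$K_0=V+O(p),\qquad K_k=\sqrt p\,L_k+O(p),\quad k=1,\dots,m.\tag{4}$$

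Here $V$ is an isometry, the error operators $L_k$ are linearly independent, and $\operatorname{Tr}V^\dagger L_k=0$. Amplitude damping has this form. So does $(1-p)\,{\rm id}+p\Lambda$ for every channel $\Lambda$ on $\mathbb C^d$.

Let $\hat L_k$ be a basis of the span of the $L_k$ with $\operatorname{Tr}\hat L_k^\dagger\hat L_l=d\,\delta_{kl}$. For a traceless matrix $x$, not necessarily Hermitian, and a measurement $Y=\{P_y\}$ on the input, put

$$\mathcal L(x)=\sum_k|\operatorname{Tr}V^\dagger\hat L_kx|^2,\qquad \mathcal I_{Y,\rho}(x)=\sum_y\frac{|\operatorname{Tr}P_yx|^2}{\operatorname{Tr}P_y\rho}.\tag{5}$$

The first form describes how the environment responds to $x$. The second is the Fisher information of $Y$. With $\pi=\mathbb 1/d$, define

$$\kappa=\min\{\,k\ge0:\ \mathcal L\le k\,\mathcal I_{Y,\pi}\ \text{for some measurement }Y\,\}.\tag{6}$$

This is a finite-dimensional convex optimization, and $0\le\kappa\le d+1$.

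**Theorem 1.** *For a family (4) there are $p_0,c,C>0$, depending only on $V$, the $L_k$ and the constants implicit in (4), such that the following holds for $0<p<p_0$.*

1. *If $\kappa<1$, then $G(\mathcal N_p)=G^{(1)}(\mathcal N_p)=0$.*
2. *If $\kappa>1$, then*
$$c\,p^{\kappa/(\kappa-1)}\le G(\mathcal N_p)\le G^{(1)}(\mathcal N_p)\le C\,p^{\kappa/(\kappa-1)}.\tag{7}$$
3. *If $\kappa=1$, then $G^{(1)}(\mathcal N_p)$ vanishes faster than every power of $p$.*

The following table lists some cases.

| Family | $\kappa$ | $G$ for small $p$ |
|---|---|---|
| Depolarizing noise, or $(1-p)\,{\rm id}+p\Lambda$ for almost every $\Lambda$ | $d+1$ | $\Theta(p^{1+1/d})$ |
| Qubit amplitude damping | $2$ | $\Theta(p^2)$ |
| Flagged depolarizing noise (8), $u>1/3$ | $3u$ | $\Theta(p^{3u/(3u-1)})$ |
| Flagged depolarizing noise (8), $u<1/3$ | $3u$ | $0$ |

The last two rows refer to a qubit channel of the type studied in [14],

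$$\rho\mapsto(1-p)\,\rho\otimes|0\rangle\langle0|+\frac p3\sum_{k=1}^3\sigma_k\rho\,\sigma_k\otimes|\varphi\rangle\langle\varphi|,\qquad u=|\langle0|\varphi\rangle|^2,\tag{8}$$

where the $\sigma_k$ are the Pauli matrices. As the error flag becomes more reliable, the exponent grows from $3/2$ and diverges at $u=1/3$. Below that value the channel is strongly additive at low noise, although it is not a Hadamard channel.

For mixtures $(1-p)\,{\rm id}+p\Lambda$ on $\mathbb C^d$ the classification is complete. If the Kraus operators of $\Lambda$ are diagonal in a common orthonormal basis, the mixture is a dephasing channel, which is known to be strongly additive [9]. For every other $\Lambda$ we have $\kappa>1$, so the capacity is nonadditive for all small $p>0$.

*Generic violation of strong additivity.* A channel has *full Kraus rank* if its Choi matrix is positive definite. For fixed input and output dimensions, this excludes only a set of Lebesgue measure zero.

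**Theorem 2.** *If $\mathcal N$ has full Kraus rank and $Q(\mathcal N)>0$, then*

$$Q_{\rm pot}(\mathcal N)>\tfrac1n\,Q^{(1)}(\mathcal N^{\otimes n})\quad\text{for every }n.\tag{9}$$

*Hence the coherent information of $\mathcal N$ is not strongly additive. If in addition $Q(\mathcal N)=\frac1nQ^{(1)}(\mathcal N^{\otimes n})$ for some $n$, then $Q(\mathcal N\otimes\mathcal M)>Q(\mathcal N)+Q(\mathcal M)$ for some $\mathcal M$.*

By [5], the additional hypothesis holds throughout a neighborhood of every isometric channel. Almost every channel in such a neighborhood therefore has nonadditive quantum capacity.

*A formula for potential coherent information.* Let $\rho_{AWF}$ be a state of the input and two auxiliary systems. Sending $A$ through $\mathcal N$ defines the mutual informations $I(B{:}W)$ and $I(E{:}F)$. Measuring $A$ instead, with outcome $Y$, defines $I(Y{:}W)$ and $I(Y{:}F)$.

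**Theorem 3.** *For every channel,*

$$Q^{(1)}_{\rm pot}(\mathcal N)=\sup_{\rho_{AWF}}\ \min_Y\ \big\{\Delta(\mathcal N,\rho_A)+I(E{:}F)-I(Y{:}F)+I(Y{:}W)-I(B{:}W)\big\},\tag{10}$$

*where $W$ and $F$ range over all finite dimensions. If measurements with a continuum of outcomes are allowed, $Y$ may be chosen depending only on $\rho_A$, before $W$ and $F$.*

Thus $\mathcal N$ is strongly additive exactly when each input admits a measurement that keeps the braces in (10) at most $Q^{(1)}(\mathcal N)$. At an optimal input this condition reads

$$I(E{:}F)\le I(Y{:}F)\le I(B{:}F)\quad\text{for every extension }\rho_{AF}.$$

The additivity proof for Hadamard channels [8, 9] uses a measurement that lies between receiver and environment in this way. Theorem 3 shows that such a measurement is also necessary.

*Discussion.* The violations come from a log-singularity of the kind introduced by Siddhu [15] and used in [1, 5]. Couple a system $F$ to the input with strength $s\ll p$. For the best coupling, the environment of $\mathcal N_p$ shares information proportional to $s\log(p/s)$ with $F$. A measurement obtains at most $\kappa^{-1}s\log(1/s)$ in the same units. The first quantity wins when $s$ is below about $p^{\kappa/(\kappa-1)}$.

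Two further steps make this a theorem about capacities. One is a partner channel that converts the difference into rate, and whose regularized capacity can be bounded. The other is an entropy estimate that is uniform in the dimension of $F$ and keeps the exact coefficient of the logarithm. Comparisons with measurement Fisher information also appear in [7], where they are used to prove weak additivity.

Genericity depends on the ensemble. Theorem 1 is uniform in the $O(p)$ terms of (4). For $u<1/3$ and small $p$, the Stinespring isometry of (8) therefore has an open neighborhood of strongly additive channels with the same input, output and environment dimensions. By Theorem 2 this cannot happen at full Kraus rank and positive capacity.

We have not proved that $G>0$ for a channel of full Kraus rank whose capacity is attained at no finite block length. The gain in (9) is not uniform in $n$, so that case remains open. We also do not determine the leading constant in (7), or decide exact additivity for general families with $\kappa=1$.

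---

---

# Supplementary information

Section I fixes notation and states the results we quote. Section II proves the entropy estimate. Sections III, IV and V prove Theorems 3, 2 and 1, respectively.

## I. Preliminaries

### A. Notation

Logarithms are natural, and $\log_+=\max\{\log,0\}$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. A channel with Kraus operators $K_i$ has complement $\mathcal N^c(x)_{ij}=\operatorname{Tr}K_ixK_j^\dagger$. Measurements have finitely many outcomes unless stated otherwise.

Adding copies of $\mathcal N$ to a partner one at a time gives [9]

$$Q\le Q_{\rm pot}\le Q^{(1)}_{\rm pot},\qquad Q_{\rm pot}(\mathcal N^{\otimes n})\le n\,Q_{\rm pot}(\mathcal N).\tag{S1}$$

Since $Q\ge Q^{(1)}$, this implies the inequalities in (3).

### B. Quoted results

Besides standard entropy inequalities, we use the following facts.

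* **(F1)** If $\Gamma$ is entanglement breaking, the minimum output entropy of $\Gamma^{\otimes n}$ is $n$ times that of $\Gamma$ [16].
* **(F2)** For a pure state on $AA'$, the finite ensembles with average $\rho_{A'}$ are exactly those produced by measuring $A$ [17].
* **(F3)** For a channel $\mathcal K$ and $\rho>0$, one has $\mathcal K(x)^\dagger\mathcal K(\rho)^{-1}\mathcal K(x)\le\mathcal K(x^\dagger\rho^{-1}x)$, with the inverse taken on the support [18].
* **(F4)** For a convex family of continuous affine functions on a compact convex set, the supremum over the family commutes with the minimum over the set [19].
* **(F5)** If a channel has input dimension $d$ and $Q^{(1)}$ is within $1/(12d^2)$ bits of $\log d$, then $Q=Q^{(1)}$ [5, Theorem 2].

## II. Relative entropy with the exact logarithmic coefficient

Let $\sigma>0$ have eigenvalues $\lambda_a$, and write a Hermitian matrix $\delta$ in the eigenbasis of $\sigma$. Put $\phi(u,w)=\log(u/w)/(u-w)$, with $\phi(u,u)=1/u$. Then

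$$\frac{\log(u/w)}{u}\le\phi(u,w)\le\frac{1+\log(u/w)}{u}\qquad(u\ge w).\tag{S2}$$

Let $\mathsf L_\sigma$ and $\mathsf R_\sigma$ denote left and right multiplication by $\sigma$. Define

$$g_\sigma(\delta)=\sum_{a,b}|\delta_{ab}|^2\phi(\lambda_a,\lambda_b)=\int_0^\infty\operatorname{Tr}\big[(\delta(\sigma+t)^{-1})^2\big]\,dt,$$

$$h_\sigma(\delta)=\sum_{a,b}\frac{|\delta_{ab}|^2}{\lambda_a+\lambda_b}=\langle\delta,(\mathsf L_\sigma+\mathsf R_\sigma)^{-1}\delta\rangle .$$

Both are nonincreasing in $\sigma$ and homogeneous of degree $-1$ in $\sigma$.

Relative entropy is known to be comparable to $g_\sigma$ up to constant factors when $\rho$ is dominated by a multiple of $\sigma$ [20]. Such factors would change the exponent in (7). The next lemma confines the error to $h_\sigma$, which contains no logarithm.

**Lemma 1.** *Let $\rho$ and $\sigma>0$ be states with $\rho\le\mu\sigma$, and let $\delta=\rho-\sigma$. Then*

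$$\big|D(\rho\|\sigma)-\tfrac12g_\sigma(\delta)\big|\le3\mu\,h_\sigma(\delta).\tag{S3}$$

*Moreover, there is $t_0>0$, depending only on $\mu$, such that*

$$D(\rho\|\sigma)\ge\sum_{a,b}\frac{|\delta_{ab}|^2}{\lambda_a}\log\Big(1+t_0\frac{\lambda_a}{\lambda_b}\Big).\tag{S4}$$

*Proof.* Note that $\mu\ge1$ and $\pm\delta\le\mu\sigma$. Write $h=h_\sigma(\delta)$.

*Proof of (S3).* For $0\le\tau<1$ put $\omega=\sigma+\tau\delta$, $R_t=(\omega+t)^{-1}$ and $f(\tau)=D(\omega\|\sigma)$. Then $f(0)=f'(0)=0$, $f''(\tau)=g_\omega(\delta)$, and

$$f'''(\tau)=-2\int_0^\infty\operatorname{Tr}[(\delta R_t)^3]\,dt .$$

The integral is homogeneous of degree $-2$ in $\omega$. Differentiating it under a rescaling of $\omega$ gives

$$f'''(\tau)=-3\int_0^\infty\operatorname{Tr}\big[(\delta\,\omega R_t^2\,\delta)(R_t\delta R_t)\big]\,dt .$$

The first factor in the trace is positive semidefinite. Since $\omega\ge(1-\tau)\sigma$, the second satisfies $\pm R_t\delta R_t\le\frac{\mu}{1-\tau}\,\omega R_t^2$. For eigenvalues $u,w$ of $\omega$ we have

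$$\int_0^\infty\frac{uw\,dt}{(u+t)^2(w+t)^2}\le\frac1{\max\{u,w\}}\le\frac2{u+w}.$$

Hence

$$|f'''(\tau)|\le\frac{6\mu\,h_\omega(\delta)}{1-\tau}\le\frac{6\mu h}{(1-\tau)^2}.$$

Taylor's formula with integral remainder gives $|f(\tau)-\frac{\tau^2}2g_\sigma(\delta)|\le3\mu h$. Letting $\tau\to1$ proves (S3).

*Proof of (S4).* We use the representation [21]

$$D(\rho\|\sigma)=\int_0^\infty\frac{\tilde q_t\,dt}{(1+t)^2},\qquad \tilde q_t=\langle\delta,(\mathsf L_\sigma+t\mathsf R_\rho)^{-1}\delta\rangle\ge0 .$$

It follows by expanding in the eigenbases of $\sigma$ and $\rho$ and using

$$\int_0^\infty\frac{(w-u)^2\,dt}{(u+tw)(1+t)^2}=w\log\frac wu-w+u .$$

Let $X=(\mathsf L_\sigma+t\mathsf R_\sigma)^{-1}\delta$ and

$$q_t=\langle\delta,X\rangle=\sum_{a,b}\frac{|\delta_{ab}|^2}{\lambda_a+t\lambda_b}.$$

For $t\le1$ we have $h\le q_t\le h/t$. Since $\rho\le\mu\sigma$, we also have $\tilde q_t\ge q_t/\mu$. The interval $[\frac12,1]$ therefore contributes at least $h/(6\mu)$ to $D(\rho\|\sigma)$.

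For small $t$ we need a sharper bound. Completing the square gives

$$\tilde q_t\ge2\operatorname{Re}\langle X,\delta\rangle-\langle X,(\mathsf L_\sigma+t\mathsf R_\rho)X\rangle=q_t-t\operatorname{Tr}\delta X^\dagger X .$$

Write $\delta=\sigma^{1/2}T\sigma^{1/2}$ with $\|T\|\le\mu$. Then

$$X=\int_0^\infty e^{-z\sigma}\sigma^{1/2}\,T\,\sigma^{1/2}e^{-zt\sigma}\,dz,$$

and the Cauchy–Schwarz inequality gives $\|X\|\le\mu/(2\sqrt t)$. Also $\operatorname{Tr}\sigma X^\dagger X\le q_t/t\le h/t^2$. A second use of Cauchy–Schwarz yields

$$t\,|\operatorname{Tr}\delta X^\dagger X|\le t\sqrt{2h\operatorname{Tr}\sigma(X^\dagger X)^2}\le t\,\|X\|\sqrt{2h\operatorname{Tr}\sigma X^\dagger X}\le\frac{\mu h}{\sqrt{2t}} .$$

Using $(1+t)^{-2}\ge1-2t$, we conclude that for $t\le1$

$$\frac{\tilde q_t}{(1+t)^2}\ge q_t-2h-\frac{\mu h}{\sqrt{2t}}.$$

Choose $t_0\le\frac12$ with $2t_0+\mu\sqrt{2t_0}\le1/(6\mu)$. The error terms on $[0,t_0]$ are then covered by the contribution of $[\frac12,1]$. So $D(\rho\|\sigma)\ge\int_0^{t_0}q_t\,dt$, which is (S4) because $|\delta_{ab}|=|\delta_{ba}|$. ∎

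## III. Partner channels and the formula for potential coherent information

The expression in braces in (10) equals

$$S(BW)-S(EF)-\big[S(W|Y)-S(F|Y)\big].\tag{S5}$$

**Proposition 2.** *For every channel $\mathcal N$ and state $\rho_{AWF}$, the quantity $Q^{(1)}_{\rm pot}(\mathcal N)$ is at least the minimum of (S5) over $Y$. For every separable state $\rho_{AF}$,*

$$Q_{\rm pot}(\mathcal N)\ge\Delta(\mathcal N,\rho_A)+I(E{:}F)-\max_YI(Y{:}F).\tag{S6}$$

The proof occupies Secs. III A and III B. The partner combines public randomness with controlled unitaries, as do the channels of [11]. Section III B uses Shor's channel extension [22]. An entropic condition related to (S6) was used for classical capacity in [23].

Let $\psi_{AA'}$ purify $\rho_A$, with $\rho_{A'}>0$. There is a channel $\Gamma:A'\to WF$ with $\rho_{AWF}=({\rm id}\otimes\Gamma)(\psi)$. If $W$ is trivial and $\rho_{AF}$ is separable, then $\Gamma$ is entanglement breaking. For a state $\sigma$ on $A'$, let $f_\Gamma(\sigma)=S(W)-S(F)$, evaluated on $\Gamma(\sigma)$.

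### A. The partner channel

Dilate $\Gamma$ to an isometry $A'\to RWF$, and put $r=\dim R$ and $d'=\dim A'$. Let $Z=Z_1\cdots Z_l$ consist of $l$ key registers. Each has a basis labelled by the $r^2$ Weyl operators on $R$. The channel $\mathcal M$ acts on $ZA'$ as follows.

1. Apply the isometry to $A'$.
2. Choose $j\in\{1,\dots,l\}$ uniformly, and announce it to both receiver and environment.
3. Controlled on the basis state of $Z_j$, apply the corresponding Weyl operator to $R$.
4. Give $ZW$ to the receiver and $RF$ to the environment.

Put $c_0=\log\dim Z-\log r$. Feed $\mathcal N\otimes\mathcal M$ with $\psi_{AA'}$ and a maximally mixed $Z$. Given $j$, the receiver holds a maximally mixed $Z$ independent of $BW$. The environment holds a maximally mixed $R$ independent of $EF$. Therefore

$$Q^{(1)}(\mathcal N\otimes\mathcal M)\ge c_0+S(BW)-S(EF).\tag{S7}$$

Next take an arbitrary input to $\mathcal M^{\otimes n}$, and let $\omega$ be this input with all keys dephased in their basis. Put $\eta=n\log\dim Z-S(Z^n)_\omega\ge0$. The coherent information is the average over $\mathbf j=(j_1,\dots,j_n)$ of $S(Z^nW^n)-S(R^nF^n)$. Dephasing and subadditivity give

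$$S(Z^nW^n)\le n\log\dim Z-\eta+S(W^n).\tag{S8}$$

Let $Z_{\mathbf j}$ denote the $n$ selected keys. The state of $R^nF^n$ is the image of $\omega_{Z_{\mathbf j}A'^n}$ under a channel. If the selected keys were uniform and independent of $A'^n$, that channel would output a maximally mixed $R^n$ in product with the same state of $F^n$. Data processing of relative entropy gives

$$n\log r+S(F^n)-S(R^nF^n)\le2n\log r-S(Z_{\mathbf j}|A'^n)_\omega.\tag{S9}$$

The $l$ selections obtained by adding a common constant to all entries of $\mathbf j$, modulo $l$, partition the keys. By strong subadditivity their conditional entropies sum to at least $S(Z^n|A'^n)_\omega$. Since the keys are classical in $\omega$, this is at least $S(Z^n)_\omega-n\log d'$. The average of the right side of (S9) is thus at most $(\eta+n\log d')/l$. Combining this with (S8) gives

$$Q^{(1)}(\mathcal M^{\otimes n})\le nc_0+\frac{n\log d'}{l}+\max f_{\Gamma^{\otimes n}}.\tag{S10}$$

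Subtract (S10) with $n=1$ from (S7), and let $l\to\infty$. We obtain

$$Q^{(1)}_{\rm pot}(\mathcal N)\ge S(BW)-S(EF)-\max f_\Gamma.\tag{S11}$$

If $W$ is trivial and $\Gamma$ is entanglement breaking, (F1) gives $\max f_{\Gamma^{\otimes n}}=n\max f_\Gamma$. Then (S10) bounds $Q(\mathcal M)$, and (S11) holds with $Q_{\rm pot}$ on the left.

### B. Fixing the input marginal

Let $\hat f$ be the concave envelope of $f_\Gamma$. By Carathéodory's theorem and (F2),

$$\hat f(\rho_{A'})=\max_Y\,[S(W|Y)-S(F|Y)].$$

Since $\rho_{A'}$ is an interior state, there is a Hermitian $H$ with $f_\Gamma(\sigma)\le\operatorname{Tr}H\sigma$ for all $\sigma$ and $\operatorname{Tr}H\rho_{A'}=\hat f(\rho_{A'})$. Write $H+a\mathbb 1=\gamma\Pi$, with $a$ real, $\gamma>0$ and $0\le\Pi\le\mathbb 1$.

For a large integer $N$, put $z=\gamma/\log N$ and $F'=F\oplus\mathbb C^N\oplus\mathbb C$. Define $\Gamma':A'\to WF'$ as follows. With probability $1-z$ it applies $\Gamma$. Otherwise it prepares a fixed state on $W$ and measures $\{\Pi,\mathbb 1-\Pi\}$. On the first outcome it prepares the maximally mixed state of $\mathbb C^N$, and on the second it prepares the state in the last summand.

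Passing from $\Gamma$ to $\Gamma'$ changes $S(W)$ and $S(BW)$ by $o(1)$ as $N\to\infty$. It increases $S(F)$ and $S(EF)$ by $\gamma\operatorname{Tr}\Pi\sigma+o(1)$, where $\sigma$ is the state of $A'$. These errors are uniform in $\sigma$. In particular $\max f_{\Gamma'}\le-a+o(1)$. Applying (S11) to $\Gamma'$ gives

$$Q^{(1)}_{\rm pot}(\mathcal N)\ge S(BW)-S(EF)-\hat f(\rho_{A'})-o(1).$$

If $W$ is trivial and $\Gamma$ is entanglement breaking, then so is $\Gamma'$, and the bound holds for $Q_{\rm pot}$. This proves Proposition 2. ∎

### C. Proof of Theorem 3

Proposition 2 gives "$\ge$" in (10). For the converse, take any partner $\mathcal M$, with output $W$ and environment $F$, and any joint input. Applying the isometry of $\mathcal M$ gives a state $\rho_{AWF}$, and the joint coherent information is $S(BW)-S(EF)$. Measuring $A$ leaves the input of $\mathcal M$ in some state for each outcome. Hence $S(W|Y)-S(F|Y)\le Q^{(1)}(\mathcal M)$ for every $Y$. By (S5) this proves "$\le$".

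Now fix $\rho_A$. Measurements with a continuum of outcomes correspond to probability measures $\nu$ on the states of $A'$ with barycenter $\rho_{A'}$. These form a convex, weak-$*$ compact set. Each extension $\rho_{AWF}$ defines the continuous affine function

$$\nu\mapsto S(BW)-S(EF)-\int f_\Gamma\,d\nu .$$

Its minimum is attained on a finitely supported measure. Mixing two extensions, with a classical flag given to both $W$ and $F$, forms the convex combination of their functions. By (F4), the minimum over $Y$ may be taken before the supremum over extensions. ∎

## IV. Violation of strong additivity at full Kraus rank

### A. A weakly coupled auxiliary system

Let $\rho>0$ be a state on $A$, and let $x_1,\dots,x_J$ be traceless matrices. For $0<s\le1/(2J)$, put $\rho_F=\operatorname{diag}(1-Js,s,\dots,s)$ and

$$\rho_{AF}=\rho\otimes\rho_F+b\sqrt s\sum_{j=1}^J\big(x_j\otimes|0\rangle\langle j|+x_j^\dagger\otimes|j\rangle\langle0|\big).\tag{S12}$$

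Conjugation by $\rho_F^{-1/2}$ turns this into $\rho\otimes\mathbb 1+O(b)$, uniformly in $s$. The identity lies in the interior of the separable cone. We can therefore fix $b>0$ so that $\rho_{AF}$ is a separable state with $\rho_{AF}\le2\rho\otimes\rho_F$. The choice of $b$ depends only on the $x_j$ and a lower bound on the spectrum of $\rho$.

Let $\mathcal K:A\to X$ be any channel, and let $q_i$ be the nonzero eigenvalues of $\mathcal K(\rho)$. Applying (S3) gives

$$I(X{:}F)=b^2s\sum_j\sum_{i,k}|\mathcal K(x_j)_{ik}|^2\,\phi\big((1-Js)q_i,\,sq_k\big)+O(s).\tag{S13}$$

The remainder is uniform in $\mathcal K$. Indeed, by (F3),

$$h\le4b^2s\sum_j\operatorname{Tr}\mathcal K(x_j)^\dagger\mathcal K(\rho)^{-1}\mathcal K(x_j)\le4b^2s\sum_j\operatorname{Tr}x_j^\dagger\rho^{-1}x_j .$$

For measurements, (S13) becomes

$$I(Y{:}F)=b^2s\log\frac1s\,\sum_j\mathcal I_{Y,\rho}(x_j)+O(s),\quad\text{uniformly in }Y.\tag{S14}$$

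For the complement of a fixed channel $\mathcal N$, it becomes

$$I(E{:}F)=b^2s\log\frac1s\,\sum_j\operatorname{Tr}\mathcal N^c(x_j)^\dagger\mathcal N^c(\rho)^{-1}\mathcal N^c(x_j)+O(s).\tag{S15}$$

### B. Proof of Theorem 2

If $Q^{(1)}(\mathcal N^{\otimes n})=0$, then (9) follows from $Q_{\rm pot}\ge Q>0$. Otherwise, let $\rho$ be an optimal input for $\mathcal N^{\otimes n}$. Pure inputs have zero coherent information, so $\rho$ has rank $r\ge2$. Let $\mathcal N'$ be the restriction of $\mathcal N^{\otimes n}$ to the support of $\rho$. Its Choi matrix is still positive definite.

We can thus choose Kraus operators of $\mathcal N'$ that form a basis of all operators from its input to its output. Expanding them in matrix units gives $\mathcal N'^c(x)=T(\mathbb 1\otimes x)T^\dagger$ with $T$ invertible. Consequently

$$\operatorname{Tr}\mathcal N'^c(x)^\dagger\mathcal N'^c(\rho)^{-1}\mathcal N'^c(x)=\operatorname{Tr}\mathcal N'^c(x^\dagger\rho^{-1}x)=\operatorname{Tr}x^\dagger\rho^{-1}x .$$

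Let the $x_j$ be an orthonormal basis of the traceless matrices for the inner product $\operatorname{Tr}x^\dagger\rho^{-1}x'$. The sum in (S15) then equals $r^2-1$.

The matrix $\rho$ completes the $x_j$ to an orthonormal basis of all matrices. By Parseval's identity, $\sum_j|\operatorname{Tr}P_yx_j|^2=\operatorname{Tr}P_y^2\rho-(\operatorname{Tr}P_y\rho)^2$. Since $P_y^2\le(\operatorname{Tr}P_y)P_y$, we obtain a bound of Gill–Massar type [24]:

$$\sum_j\mathcal I_{Y,\rho}(x_j)\le\sum_y(\operatorname{Tr}P_y-\operatorname{Tr}P_y\rho)=r-1.\tag{S16}$$

Combining (S6), (S14), (S15) and (S16),

$$Q_{\rm pot}(\mathcal N^{\otimes n})\ge Q_{\rm pot}(\mathcal N')\ge Q^{(1)}(\mathcal N^{\otimes n})+b^2(r^2-r)\,s\log\frac1s-O(s).$$

The right side exceeds $Q^{(1)}(\mathcal N^{\otimes n})$ for small $s$. Equation (S1) now gives (9) and both of its consequences. ∎

## V. The low-noise law

Throughout this section $p$ is small. The letter $C$ denotes constants that may change from line to line and depend only on the data listed in Theorem 1.

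### A. The number $\kappa$ and its dual

Write a measurement as $P_y=d\,w_y\sigma_y$, where $w$ is a probability distribution and the $\sigma_y$ are states with average $\pi$. Then

$$\mathcal I_{Y,\pi}(x)=d^2\sum_yw_y|\operatorname{Tr}\sigma_yx|^2 .$$

By Carathéodory's theorem these forms make up a compact convex set $\mathcal C$. Averaging over all pure states shows that $\mathcal C$ contains the form

$$\mathcal I_{Y_1,\pi}(x)=\frac d{d+1}\|x\|_2^2\tag{S17}$$

for some measurement $Y_1$. Bessel's inequality gives $\mathcal L(x)\le d\|x\|_2^2$. Hence the minimum in (6) is attained, and $\kappa\le d+1$.

Let $\mathcal D$ be the set of Hermitian forms bounded above by some member of $\mathcal C$. It is closed and convex, and by (S17) it contains $0$ in its interior. If $\kappa>0$, then $\mathcal L/\kappa$ is a boundary point of $\mathcal D$.

A supporting functional at this point is positive, because $\mathcal D$ is closed under subtracting positive forms. It is therefore a sum of evaluations at traceless matrices $x_1,\dots,x_J$. Its maximum on $\mathcal D$ is strictly positive, because $0$ is an interior point. After rescaling,

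$$\sum_j\mathcal L(x_j)=1,\qquad\sum_j\mathcal I_{Y,\pi}(x_j)\le\frac1\kappa\quad\text{for every }Y.\tag{S18}$$

### B. The environment at low noise

A fixed unitary mixing of $K_1,\dots,K_m$ lets us assume that $L_k=\sqrt{\gamma_k}\,\hat L_k$ with $\gamma_k>0$. The form $\mathcal L$ does not depend on the choice of the basis $\hat L_k$.

For every input $\rho$, the environment has weight $1-O(p)$ on its first basis state. Hence $S(E)\le Cp\log(1/p)$. Also $S(\rho)-2S(E)\le\Delta(\mathcal N_p,\rho)\le S(\rho)$, so

$$Q^{(1)}(\mathcal N_p)\ge\log d-Cp\log(1/p).$$

By (F5), $Q(\mathcal N_p)=Q^{(1)}(\mathcal N_p)$.

Put $\varepsilon=C_0\sqrt{p\log(1/p)}$. If $C_0$ is large enough, Pinsker's inequality gives

$$\Delta(\mathcal N_p,\rho)+2S(E)<Q^{(1)}(\mathcal N_p)\quad\text{whenever }\|\rho-\pi\|_1>\varepsilon.\tag{S19}$$

In particular, every optimal input is within $\varepsilon$ of $\pi$.

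Let $\omega=\operatorname{diag}(q_0,\dots,q_m)$, with $q_0=1$ and $q_k=p\gamma_k$. If $\|\rho-\pi\|_1\le\varepsilon$, then (4) and $\operatorname{Tr}V^\dagger L_k=0$ give $\omega^{-1/2}\mathcal N_p^c(\rho)\,\omega^{-1/2}=\mathbb 1+O(\varepsilon)$. That is,

$$(1-C\varepsilon)\,\omega\le\mathcal N_p^c(\rho)\le(1+C\varepsilon)\,\omega.\tag{S20}$$

For traceless $x$ and $k,l\ge1$, the entries $e_{ij}=\mathcal N_p^c(x)_{ij}$ satisfy

$$\sum_{k\ge1}\frac{|e_{k0}|^2}{q_k}=\mathcal L(x)+O(\sqrt p)\,\|x\|_2^2,\qquad|e_{0k}|^2\le Cp\|x\|_2^2,\qquad|e_{00}|^2,\ |e_{kl}|^2\le Cp^2\|x\|_2^2.\tag{S21}$$

### C. Upper bound for every partner

By Theorem 3, it suffices to choose a measurement for each $\rho_{AWF}$ and bound the braces in (10). Write $\rho=\rho_A$.

If $\|\rho-\pi\|_1>\varepsilon$, choose the trivial measurement. Since $I(E{:}F)\le2S(E)$, (S19) shows that the braces are below $Q^{(1)}(\mathcal N_p)$. From now on assume $\|\rho-\pi\|_1\le\varepsilon$.

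*The measurement.* Put $v=1/\kappa$, or $v=2$ if $\kappa=0$. Choose $Y_0$ with $\mathcal I_{Y_0,\pi}\ge v\mathcal L$. Define $Y$ as follows. Apply $\mathcal N_p$, followed by a fixed channel that inverts $V$ on its range. Then perform $Y_0$ with probability $1-\eta$ and $Y_1$ with probability $\eta$, recording the choice. Here $\eta=C_1\varepsilon$, with $C_1$ to be fixed below.

Since $Y$ is obtained from $B$, data processing gives $I(Y{:}W)\le I(B{:}W)$. The two channels preceding the measurement compose to ${\rm id}+O(p)$. With (S17), this gives

$$\mathcal I_{Y,\rho}(x)\ge(1-\eta)\,v\,\mathcal L(x)+(\eta/2-C\varepsilon)\|x\|_2^2,\tag{S22}$$

where $C$ does not depend on $C_1$. It remains to bound $I(E{:}F)-I(Y{:}F)$.

*Decomposition by eigenvalue ratio.* Restrict $F$ to the support of $\rho_F$, and let $\lambda_a$ be its eigenvalues. Write

$$\delta=\rho_{AF}-\rho\otimes\rho_F=\sum_{a,b}x_{ab}\otimes|a\rangle\langle b| .$$

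Each $x_{ab}$ is traceless, and $x_{ba}=x_{ab}^\dagger$. With $\mu=2d^2$ we have

$$\rho_{AF}\le d\,\mathbb 1\otimes\rho_F\le\mu\,\rho\otimes\rho_F .$$

Channels acting on $A$ preserve this inequality, so Lemma 1 applies to both $EF$ and $YF$. The same inequality gives

$$\sum_{a,b}\frac{\|x_{ab}\|_2^2}{\lambda_b}\le\operatorname{Tr}\delta\,(\rho\otimes\rho_F)^{-1}\delta\le\mu.\tag{S23}$$

Let $\sum'$ denote the sum over ordered pairs with $\lambda_a\ge\lambda_b$, in which pairs with equal eigenvalues have weight $\frac12$. In each term write $x=x_{ab}$ and $s=\lambda_b/\lambda_a\le1$. By (S4),

$$I(Y{:}F)\ge{\sum}'\frac{\mathcal I_{Y,\rho}(x)}{\lambda_a}\log\Big(1+\frac{t_0}s\Big).\tag{S24}$$

By (S3), (S20) and the monotonicity of $g$ and $h$,

$$I(E{:}F)\le(1+C\varepsilon){\sum}'\frac1{\lambda_a}\sum_{i,j}|e_{ij}|^2\,\Phi(q_i,sq_j),\qquad\Phi(u,w)=\phi(u,w)+\frac{6\mu}{u+w}.$$

For $k,l\ge1$, (S2) gives

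$$q_k\,\Phi(q_k,s)\le\psi(s):=\log_+\frac ps+C\min\Big\{1,\sqrt{\frac ps}\Big\},$$

$$\Phi(1,s),\ \Phi(1,sq_k)\le C+\log\frac1{ps},\qquad\Phi(q_k,sq_l)\le\frac Cp\Big(1+\log\frac1s\Big).$$

Insert these bounds and (S21). Since $\psi(s)\le C(1+\log\frac1s)$ and $\mathcal L(x)\le d\|x\|_2^2$, we obtain

$$I(E{:}F)\le{\sum}'\frac1{\lambda_a}\Big[\mathcal L(x)\,\psi(s)+C\varepsilon\|x\|_2^2\Big(1+\log\frac1s\Big)\Big].\tag{S25}$$

On $(0,1]$, the function $1+\log(1/s)$ is at most a constant times $\log(1+t_0/s)$. Fix $C_1$ so large that the last term of (S22), inserted in (S24), covers the last term of (S25). Using $1/\lambda_a=s/\lambda_b$ and (S23), we get

$$I(E{:}F)-I(Y{:}F)\le d\mu\sup_{0<s\le1}s\max\{\xi(s),0\},\qquad\xi(s)=\psi(s)-(1-\eta)\,v\log\Big(1+\frac{t_0}s\Big).\tag{S26}$$

The right side does not depend on $\rho_{AWF}$, so it bounds $G^{(1)}(\mathcal N_p)$.

*The scalar maximization.* For $s\ge\sqrt p$ we have $\psi(s)\le Cp^{1/4}$, while the subtracted term is bounded below by a positive constant. For $p\le s\le\sqrt p$ we have $\psi(s)\le C$, while the subtracted term diverges as $p\to0$. Hence $\xi<0$ on $[p,1]$.

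For $s<p$,

$$\xi(s)\le\beta\log\frac1s+\log(Cp),\qquad\beta=1-(1-\eta)v .$$

If $\kappa<1$, then $\beta<0$ for small $p$. So $\xi<0$ everywhere and $G^{(1)}(\mathcal N_p)=0$. This proves part 1 of Theorem 1.

If $\kappa\ge1$, then $0<\beta\le1$, and maximizing over $s$ gives

$$G^{(1)}(\mathcal N_p)\le d\mu\,(Cp)^{1/\beta}.$$

For $\kappa=1$ we have $\beta=\eta\to0$, which proves part 3. For $\kappa>1$ we have $1/\beta=\kappa/(\kappa-1)-O(\varepsilon)$. Since $\varepsilon\log(1/p)\to0$, this is the upper bound in (7).

### D. A partner that attains the bound

Let $\kappa>1$, and let $\rho$ be an optimal input for $\mathcal N_p$. Form the separable state (S12) from the matrices $x_j$ of (S18). Since $\rho$ is within $\varepsilon$ of $\pi$, the number $b$ and the remainders in (S13) and (S14) can be chosen independently of $p$.

Every measurement satisfies $\mathcal I_{Y,\rho}\le(1+C\varepsilon)\,\mathcal I_{Y,\pi}$. Hence (S14) and (S18) give

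$$\max_YI(Y{:}F)\le\frac{1+C\varepsilon}{\kappa}\,b^2s\log\frac1s+Cs .$$

For the environment, apply (S13). By (S20) and the monotonicity of $g$, we may replace $\mathcal N_p^c(\rho)$ by $\omega$ in the main term at the cost of a factor $1-C\varepsilon$. Keep only the entries $e_{k0}$. For $s=o(p)$, equations (S2), (S21) and (S18) then give

$$I(E{:}F)\ge(1-C\varepsilon)\,b^2s\log\frac ps-Cs .$$

Set $s=\theta\,p^{\kappa/(\kappa-1)}$, with a constant $\theta\in(0,1)$. Then

$$\log\frac ps-\frac1\kappa\log\frac1s=\Big(1-\frac1\kappa\Big)\log\frac1\theta,\qquad\varepsilon\log\frac1s\to0 .$$

We have $\Delta(\mathcal N_p,\rho)=Q^{(1)}(\mathcal N_p)=Q(\mathcal N_p)$ by Sec. V B. So (S6) yields

$$G(\mathcal N_p)\ge s\Big[b^2\Big(1-\frac1\kappa\Big)\log\frac1\theta-C-o(1)\Big].$$

Here $C$ does not depend on $\theta$. For a small fixed $\theta$, the bracket is at least $1$ once $p$ is small. This is the lower bound in (7), and it completes the proof of Theorem 1. ∎

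### E. The examples

*Mixtures.* Let $\mathcal N_p=(1-p)\,{\rm id}+p\Lambda$ on $\mathbb C^d$. Let $\mathcal J$ be the span of the traceless parts of the Kraus operators of $\Lambda$. The Choi matrix of $\mathcal N_p$ is supported on $\mathbb C\mathbb 1\oplus\mathcal J$, where it has the block form

$$\begin{pmatrix}d+O(p)&O(p)\\O(p)&pT\end{pmatrix},\qquad T>0 .$$

A block Cholesky factorization gives Kraus operators of the form (4), with $V=\mathbb 1$ and the $L_k$ spanning $\mathcal J$.

Suppose that $\kappa\le1$, and let $Y$ attain (6). For $x\in\mathcal J^\dagger$ we have $\mathcal L(x)=d\|x\|_2^2$. The Cauchy–Schwarz inequality gives

$$|\operatorname{Tr}P_yx|^2\le\operatorname{Tr}P_y\;\operatorname{Tr}P_yx^\dagger x,$$

and likewise with $xx^\dagger$. Summing over $y$ gives $\mathcal I_{Y,\pi}(x)\le d\|x\|_2^2$, so all these inequalities must be equalities. Hence $x$ and $x^\dagger$ act as scalars on the range of every $P_y$. These ranges span $\mathbb C^d$, so the elements of $\mathcal J$ and their adjoints all commute. They are therefore diagonal in a common orthonormal basis. For every other $\Lambda$ we conclude that $\kappa>1$.

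*Depolarizing and generic noise.* Here $\mathcal J$ contains all traceless matrices, so $\mathcal L(x)=d\|x\|_2^2$. Apply (S16) with $\rho=\pi$. The sum of $\mathcal L$ over that basis is $d^2-1$, while the sum of $\mathcal I_{Y,\pi}$ is at most $d-1$. Thus $\kappa\ge d+1$, and equality holds by Sec. V A.

*Amplitude damping.* Here $L_1=|0\rangle\langle1|$ and $\mathcal L(x)=2|x_{10}|^2$. Measuring $\sigma_1$ or $\sigma_2$ with equal probability gives $\mathcal I_{Y,\pi}(x)=|x_{01}|^2+|x_{10}|^2$, so $\kappa\le2$. For $x=|1\rangle\langle0|$, every measurement has $\mathcal I_{Y,\pi}(x)\le1$, because an off-diagonal entry of a qubit state has modulus at most $\frac12$. Hence $\kappa=2$.

*Flagged depolarizing noise.* For (8) we have $V=\mathbb 1\otimes|0\rangle$ and $\hat L_k=\sigma_k\otimes|\varphi\rangle$. The form $\mathcal L$ is $u$ times that of the qubit depolarizing channel, so $\kappa=3u$.

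To see that (8) is not a Hadamard channel for $p>0$, take the Choi state of its complement and project the environment onto the three error labels. The resulting operator has rank two, while its environment marginal has rank three. It is therefore entangled [25], and the complement is not entanglement breaking.
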